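\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vc}{\bm{\chi}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{The Worst-Case Regret of Recursive Least Squares Prediction: Exponential Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the recursive least squares (RLS) predictor can lose, on a bounded individual sequence, against the best predictor of the same order chosen in hindsight. For linear prediction of order $m$ from $n$ samples bounded by $A$, a regret bound of about $mA^2\ln n$ has been stated for this algorithm. We prove that the true coefficient of $A^2\ln n$ is $(4/27+O(1/m))\,4^m$, and that RLS is asymptotically minimax optimal only for $m=1$. The lower bound uses periodic sequences, and the upper bound needs no excitation or stability assumption. We also find the worst-case regret for every pair $(m,n)$, up to a polynomial factor in $m$. For example, when $m=\lceil\ln n\rceil$ it is $n^{0.759\ldots+o(1)}$, although $O(\ln^2 n)$ is achievable. Finally, we determine the coefficient for $k$-ahead regressors within a factor of $9$, and we show that the regret is linear in $n$ for polynomial regressors.
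\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the sequential prediction of a real-valued individual sequence $\{x[t]\}_{t\ge1}$ under the squared error. Nothing is assumed about the sequence except that $|x[t]|\le A$, and we set $x[t]=0$ for $t\le0$. Given a constant $\delta>0$ and regressors $\vu_t\in\Real^m$ computed from the past samples, the recursive least squares (RLS) predictor is\footnote{Boldface letters denote column vectors, with entries indexed from $0$, and $\one$ is a vector of ones. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\vz\|_M^2=\vz^TM\vz$, and $\preceq$ for the positive semidefinite order. All matrices are real and symmetric. A vector $\bm\phi$ is identified with the polynomial $\phi(\zeta)=\sum_i\phi_i\zeta^i$, and $\|\phi\|_1=\sum_i|\phi_i|$.}
\begin{equation}\label{eq:rls}
\hat x[t]=\vw_{t-1}^T\vu_t,\qquad
\vw_t=R_t^{-1}\sum_{s=1}^t x[s]\vu_s,\qquad
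R_t=\delta I+\sum_{s=1}^t\vu_s\vu_s^T .
\end{equation}
Its regret over $n$ samples is
\begin{equation}\label{eq:regret}
\rho_n=\sum_{t=1}^n(x[t]-\hat x[t])^2-\min_{\vw\in\Real^m}\Big\{\sum_{t=1}^n(x[t]-\vw^T\vu_t)^2+\delta\|\vw\|^2\Big\},
\end{equation}
and $\Reg_n$ denotes the supremum of $\rho_n$ over all sequences bounded by $A$. Dropping the penalty in \eqref{eq:regret} can only increase the regret, so our lower bounds also hold against the unpenalized comparison class.

The predictor \eqref{eq:rls} is the one that Vanli and Kozat define as their universal predictor \cite[Sec.~III]{VK}. Their Theorem~2 asserts that $\rho_n\le A^2\ln\det(R_n/\delta)$, which for linear prediction gives
\begin{equation}\label{eq:claim}
\rho_n\le mA^2\ln(1+A^2n/\delta).
\end{equation}
They apply the theorem to polynomial and $k$-ahead linear predictors, and they list RLS among the algorithms whose minimax optimality can be tested against their lower bounds. The asserted bound is known to hold for the \emph{forward} predictor, which uses $R_t$ in place of $R_{t-1}$ when forming $\hat x[t]$ \cite{Vovk,AW,SKF}, and this is presumably the predictor that was intended. The two predictions differ only by the factor $1+\vu_t^TR_{t-1}^{-1}\vu_t$, which tends to $1$ on persistently exciting data. One may therefore ask how close to \eqref{eq:claim} a correct bound for RLS itself can be.

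Logarithmic regret bounds for least squares predictors of individual sequences go back to Merhav and Feder \cite{MF}; see also \cite{SF}. The standard general bound for \eqref{eq:rls} has $\max_t(x[t]-\hat x[t])^2$ in place of the leading factor $A^2$ in \eqref{eq:claim}; see \cite{AW} and \cite[Th.~11.7]{CBL}. That factor can be reduced to $4A^2$ by clipping the predictions \cite{Vovk,ZV}. Without clipping, it has been controlled by assuming that the data come from a linear dynamical system \cite{Ghai} or that the weights stay bounded \cite{WGY}. Vovk \cite{Vovk} separates ridge regression from the forward predictor using regressors chosen freely by an adversary, and Hassibi and Kailath \cite{HK} study the worst-case energy gain of RLS. In linear prediction the adversary has less freedom, since every outcome becomes part of the next $m$ regressors. To our knowledge, the dependence of $\Reg_n$ on $m$ has not been determined in this setting, and no lower bound superlinear in $m$ was known.

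Our main contribution is to show that this dependence is exponential and to find its sharp constant. For $\vu_t=[x[t-1],\dots,x[t-m]]^T$ and every fixed $m\ge1$ and $\delta>0$, we prove that
\begin{equation}\label{eq:main}
\frac{4}{27}\,4^m\le\liminf_{n\to\infty}\frac{\Reg_n}{A^2\ln n}\le\limsup_{n\to\infty}\frac{\Reg_n}{A^2\ln n}
\le\min\Big\{\frac{4^m-1}{3},\ \Big(\frac4{27}+\frac{27}{m+1}\Big)4^m\Big\}.
\end{equation}
For $m=1$ the right side is $1$, which is the minimax coefficient \cite{SKF}. For every $m\ge2$ the left side exceeds $m$. Hence \eqref{eq:claim} fails for RLS, and RLS is not minimax optimal.

We next describe what happens before this asymptotic regime is reached. For $Q\ge1$, let
\[
\Psi_m(Q)=\Big(\frac{2}{1+Q^{-1/m}}\Big)^{2m}=\frac{Q}{\cosh^{2m}\big(\frac{\ln Q}{2m}\big)} .
\]
There are constants $c,C>0$, depending only on $\delta/A^2$, such that for all $m\ge1$ and $n\ge2$,
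\begin{equation}\label{eq:finite}
c\,m^{-7}\le\frac{\Reg_n}{A^2\,\Psi_m(n)\ln n}\le C\,m^4 .
\end{equation}
Thus the order $m=\lceil\alpha\ln n\rceil$ gives $\Reg_n=n^{1-2\alpha\ln\cosh(1/(2\alpha))+o(1)}$, a positive power of $n$ for every $\alpha>0$.

We also treat the other classes in \cite{VK}. For the $k$-ahead regressors $\vu_t=[x[t-k],\dots,x[t-k-m+1]]^T$, with $m\ge2$ and $k\ge1$,
\begin{equation}\label{eq:lag}
\frac{4^mB^2}{27}\le\liminf_{n\to\infty}\frac{\Reg_n}{A^2\ln n}\le\limsup_{n\to\infty}\frac{\Reg_n}{A^2\ln n}\le\frac{4^mB^2}{3},
\qquad B=\binom{m+k-2}{k-1}.
\end{equation}
Here these regressors are substituted into \eqref{eq:rls}, so the weight updates are not delayed. For polynomial regressors that include $x[t-1]$ and $x^2[t-1]$ and have no constant term, $\Reg_n=\Theta(n)$.

Section~\ref{sec:lower} gives a general construction of bad sequences and the lower bounds for each class. Section~\ref{sec:upper} gives the corresponding upper bounds, and Section~\ref{sec:sharp} shows that the constant $4/27$ is sharp. Section~\ref{sec:conclusion} states what remains open.

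\section{Lower Bounds}\label{sec:lower}
We first express the regret in terms of Gram matrices. Let $S$ be a positive definite matrix of size $m+1$ with lower right $m\times m$ block $R$, and let $\vz=[x,\vu^T]^T$. Let $\va(S)$ minimize $\va^TS\va$ among vectors with first entry $1$, and put
\[
E(S)=\va(S)^TS\,\va(S)=\frac{\det S}{\det R},\qquad e(S,\vz)=\va(S)^T\vz,\qquad h(S,\vz)=\vu^TR^{-1}\vu .
\]
Block inversion gives
\begin{equation}\label{eq:block}
\vz^TS^{-1}\vz=h(S,\vz)+e(S,\vz)^2/E(S).
\end{equation}
The function $E$ is increasing in $S$, the function $h$ is decreasing in $S$, and $e$ is unchanged when $S$ is scaled. Moreover,
\begin{equation}\label{eq:pert}
M\preceq S\preceq(1+\eta)M\quad\Longrightarrow\quad|e(S,\vz)-e(M,\vz)|\le\eta\sqrt{E(M)\,\vz^TM^{-1}\vz}.
\end{equation}
Indeed, $\vd=\va(S)-\va(M)$ has first entry $0$, so $\vd^TS\va(S)=\vd^TM\va(M)=0$. Therefore
\[
\|\vd\|_M^2\le\vd^TS\vd=-\vd^T(S-M)\va(M)\le\eta\|\vd\|_M\sqrt{E(M)},
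\]
and \eqref{eq:pert} follows from the Cauchy--Schwarz inequality.

Now let $\vz_t=[x[t],\vu_t^T]^T$ and $S_t=\delta I+\sum_{s\le t}\vz_s\vz_s^T$, and write
\[
E_t=E(S_t),\qquad e_t=e(S_{t-1},\vz_t)=x[t]-\hat x[t],\qquad h_t=h(S_{t-1},\vz_t),\qquad g_t=\vz_t^TS_{t-1}^{-1}\vz_t .
\]
The minimum in \eqref{eq:regret} equals $E_n-\delta$, so $E_0=\delta$ and $E_n\le\delta+nA^2$. The determinant formula for rank-one updates gives $E_t/E_{t-1}=(1+g_t)/(1+h_t)$. By \eqref{eq:block}, this means that $E_t-E_{t-1}=e_t^2/(1+h_t)$. We recover the known identity \cite{AW,ZV}
\begin{equation}\label{eq:identity}
\rho_n=\sum_{t=1}^n\frac{e_t^2h_t}{1+h_t}=\sum_{t=1}^nh_t(E_t-E_{t-1}).
\end{equation}
All its terms are nonnegative, so a lower bound may ignore any of them.

Except when discussing polynomial regressors, we use the $k$-ahead regressors, with $k=1$ for ordinary linear prediction. We then take $A=1$, since replacing $(x,\delta)$ by $(x/A,\delta/A^2)$ divides the regret by $A^2$. Put $p=m+k-1$ and $\vy_t=[x[t],\dots,x[t-p]]^T$. For a matrix $T$ of size $p+1$, let $\bar T$ be its principal submatrix on the indices $0,k,k+1,\dots,p$. These are the entries of $\vy_t$ that form $\vz_t$, and $\bar T=T$ when $k=1$. If a finite string is preceded and followed by $p$ zeros, then the sum of $\vy_t\vy_t^T$ over the string and the trailing zeros is the Toeplitz matrix of its autocorrelations.

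\medskip
{\bf Theorem 1: }{\em Let $T$ be a positive definite Toeplitz matrix of size $p+1$ with unit diagonal, and put
\[
e_*=e(\bar T,\one),\qquad h_*=h(\bar T,\one),\qquad G=e_*^2+E(\bar T)h_*,\qquad K=\one^TT^{-1}\one .
\]
For every $0<\theta\le1/4$ there is a periodic sequence with $|x[t]|\le1$ such that, for all $n\ge1$ and $\delta>0$,
\[
\rho_n\ge(1-4\theta)\big(|e_*|-4\theta\sqrt G\big)_+^2\,\frac{h_*}{K}\,\ln\frac n{n_0},
\qquad n_0=\frac{32(2+\delta)(p+1)^3\|T^{-1}\|}{\theta^2}.
\]
In particular, $\liminf_n\Reg_n/\ln n\ge e_*^2h_*/K$.}
\medskip

The theorem reduces the search for a bad sequence to the choice of a spectrum. Each period contains sinusoids that hold the weights near a prescribed filter, together with a constant run that this filter predicts badly. The quantity $e_*^2h_*/K$ is unchanged when $T$ is scaled, so the last assertion does not need a unit diagonal. It also remains true if $\delta$ is tuned to the horizon with $\delta\le n^{o(1)}$.

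{\em Proof of Theorem 1: }
The Cauchy--Schwarz inequality gives $\one\one^T\preceq KT$. Passing to principal submatrices shows that $K\ge1$ and $h_*\le K$. Also $K\le(p+1)\|T^{-1}\|$. Set
\[
N_0=2(p+1)^3\|T^{-1}\|/\theta,\qquad L=\lceil N_0/K\rceil,\qquad N=LK,
\]
so that $N_0\le N\le2N_0$ and $2(p+1)^2/\theta\le L\le N$.

The matrix $NT-L\one\one^T$ is Toeplitz and positive semidefinite. Such a matrix is the cosine moment matrix of a nonnegative measure \cite{Simon}, and by Carath\'eodory's theorem $p+1$ atoms suffice. Hence
\[
NT_{ij}=L+\sum_{l=0}^pv_l\cos((i-j)\omega_l),\qquad v_l\ge0,\qquad\sum_{l=0}^pv_l=N-L .
\]
One period of our sequence consists of the following $2p+3$ strings, each followed by $p$ zeros. The first is a run of $L$ ones. For each $l$ we then use the two strings $\cos(\omega_ls)$ and $\sin(\omega_ls)$, $s=1,\dots,\lfloor v_l\rfloor$. The period has length at most $2N-L+p(2p+3)\le2N$.

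At lag $d\le p$, the run of ones has autocorrelation $L-d$. The autocorrelations of the $l$th pair add up to $(\lfloor v_l\rfloor-d)_+\cos(d\omega_l)$. Let $\Gamma$ be the sum of $\vy_t\vy_t^T$ over one period. Every entry of $\Gamma-NT$ is then at most $(p+2)(p+1)$ in absolute value, so
\[
\|\Gamma-NT\|\le2(p+1)^3\le\theta N/\|T^{-1}\|.
\]
It follows that $(1-\theta)NT\preceq\Gamma\preceq(1+\theta)NT$ and $I\preceq NT$. Let $i\ge i_0=\lceil(2+\delta)/\theta\rceil$. At every time $t$ in period $i+1$ we obtain
\[
(1-\theta)iN\bar T\preceq S_{t-1}\preceq\big(\delta+(i+1)(1+\theta)\big)N\bar T\preceq(1+2\theta)iN\bar T .
\]

This period contains at least $L-p\ge(1-\theta)L$ times with $\vz_t=\one$. At each of them we apply \eqref{eq:pert} with $M=(1-\theta)iN\bar T$ and $\eta=4\theta$, together with the monotonicity of $h$. This gives
\[
|e_t|\ge|e_*|-4\theta\sqrt G,\qquad
\frac{h_*}{(1+2\theta)iLK}\le h_t\le\frac1{(1-\theta)iL}\le\theta .
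\]
Since $(1-\theta)/((1+\theta)(1+2\theta))\ge1-4\theta$, the period contributes at least
\[
(1-4\theta)\big(|e_*|-4\theta\sqrt G\big)_+^2\,\frac{h_*}{K}\cdot\frac1i
\]
to \eqref{eq:identity}. For $n\le n_0$ there is nothing to prove. For $n>n_0$, the number $J$ of complete periods satisfies $J\ge\lfloor n/(2N)\rfloor\ge n/(8N_0)$, while $i_0\le2(2+\delta)/\theta$. Hence $\sum_{i=i_0}^{J-1}1/i\ge\ln(J/i_0)\ge\ln(n/n_0)$. The last assertion follows by letting $n\to\infty$ and then $\theta\to0$. \hfill$\square$

\subsection{$k$-ahead $m$th-order Linear Prediction}
We prove the lower bounds in \eqref{eq:main} and \eqref{eq:lag}. The spectrum consists of $m$ lines near frequency $\pi$ and one weak line at frequency $0$. Inserting a point mass in this way is a classical device for orthogonal polynomials, associated with Geronimus and Rakhmanov; see \cite{ADT}.

Choose distinct points $\zeta_1,\dots,\zeta_m$ on the unit circle that form a set closed under conjugation. Let $T^0$ be the Toeplitz matrix of size $p+1$ with quadratic form $\bm\phi^TT^0\bm\phi=\sum_l|\phi(\zeta_l)|^2$. Its lower right $m\times m$ block $R^0$ is invertible, because a nonzero polynomial of degree less than $m$ cannot vanish at all $m$ points. The optimal error filter for $\bar T^0$ is $F(\zeta)=1-\zeta^kW(\zeta)$, where $W$ is the real polynomial of degree less than $m$ that interpolates $\zeta^{-k}$ at these points.

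Define $\mu>0$ by $\mu\,\one^T(R^0)^{-1}\one=1/2$, and apply Theorem~1 to
\[
T=T^0+\mu\one\one^T+\epsilon I .
\]
Since $T\succeq\mu\one\one^T$, we have $1/K\ge\mu$. As $\epsilon\to0$, the Sherman--Morrison formula gives
\[
e_*\to\frac{F(1)}{1+1/2},\qquad\mu h_*\to\frac{1/2}{1+1/2}.
\]
Consequently, $\liminf_n\Reg_n/\ln n\ge\frac4{27}F(1)^2$.

Now let all the points tend to $-1$. Then $W$ tends to the Taylor polynomial of $\zeta^{-k}$ at $-1$, so $F$ tends to $(1+\zeta)^mq(\zeta)$ for some $q$ of degree less than $k$. Since $F=1+O(\zeta^k)$, the polynomial $q$ consists of the first $k$ terms of the series for $(1+\zeta)^{-m}$. Therefore
\[
\liminf_{n\to\infty}\frac{\Reg_n}{\ln n}\ge\frac4{27}\,4^m\Big(\sum_{i=0}^{k-1}(-1)^id_i\Big)^2,\qquad d_i=\binom{m-1+i}{i}.
\]
For $k=1$ this is the lower bound in \eqref{eq:main}. For $m\ge2$ and $d_{-1}=0$, the differences $d_i-d_{i-1}=\binom{m-2+i}{i}$, $0\le i<k$, are nondecreasing and add up to $B$. Up to sign, the alternating sum adds every second difference, starting from the largest. Its absolute value is thus at least $B/2$, which gives the lower bound in \eqref{eq:lag}.

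\subsection{Linear Prediction of Growing Order}\label{sec:growlow}
Here and below we use the following standard facts about the Levinson--Szeg\H{o} recursion \cite[Ch.~1]{Simon}. Let $T$ be a positive definite Toeplitz matrix of size $p+1$. Let $a_j$ and $\sigma_j$ be the values of $\va(\cdot)$ and $E(\cdot)$ on its leading block of size $j+1$, with $a_0=1$ and $\sigma_0=T_{00}$. There are reflection coefficients $\kappa_1,\dots,\kappa_p\in(-1,1)$ such that
\begin{equation}\label{eq:lev}
a_j(\zeta)=a_{j-1}(\zeta)+\kappa_j\zeta^ja_{j-1}(1/\zeta),\qquad\sigma_j=(1-\kappa_j^2)\sigma_{j-1}.
\end{equation}
Every choice of $\sigma_0>0$ and of such coefficients arises from some $T$, and no $a_j$ has a zero in the closed unit disk. Iterating \eqref{eq:block} gives
\begin{equation}\label{eq:chol}
T^{-1}=\sum_{j=0}^p\frac{\vb_j\vb_j^T}{\sigma_j},\qquad b_j(\zeta)=\zeta^{p-j}a_j(\zeta).
\end{equation}
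From \eqref{eq:lev} we also have
\begin{equation}\label{eq:values}
\|a_j\|_1\le\prod_{i\le j}(1+|\kappa_i|)\le2^j,\qquad a_j(\pm1)=\prod_{i\le j}\big(1+(\pm1)^i\kappa_i\big).
\end{equation}

For $s>0$, the derivative of $\ln\Psi_m(\exp s)$ is $2/(1+\exp(s/m))$, which lies between $0$ and $\min\{1,m/s\}$. Hence $\Psi_m$ is increasing, $\Psi_m(1)=1$, and for $\lambda,Q\ge1$,
\begin{equation}\label{eq:psi}
\Psi_m(\lambda Q)\le\lambda\Psi_m(Q),\qquad\Psi_m(Q)\le3\,\Psi_m\big(Q^{m/(m+1)}\big).
\end{equation}

We now prove the lower bound in \eqref{eq:finite}, so $k=1$. Given $Q\ge1$, define $\kappa\in[0,1)$ by $(1+\kappa)/(1-\kappa)=Q^{1/m}$, so that $(1+\kappa)^{2m}=\Psi_m(Q)$. Take $\sigma_0=1$, $\kappa_1=\dots=\kappa_{m-1}=\kappa$ and $\kappa_m=0$. The numbers
\[
\gamma_j=\frac{a_j(1)^2}{\sigma_j}=\prod_{i\le j}\frac{1+\kappa_i}{1-\kappa_i}
\]
are nondecreasing, and $\gamma_m=\gamma_{m-1}\le Q$. By \eqref{eq:chol}, $K=\sum_{j\le m}\gamma_j$ and $h_*=K-\gamma_m$. Thus
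\[
h_*/K\ge1/2,\qquad e_*^2=(1+\kappa)^{2m-2}\ge\Psi_m(Q)/4,\qquad G=\sigma_mK\le(m+1)e_*^2 .
\]
All entries of $T^{-1}$ are nonnegative, so $\|T^{-1}\|\le K\le(m+1)Q$. Theorem~1 with $\theta=1/(8\sqrt{m+1})$ now gives
\[
\Reg_n\ge\frac{\Psi_m(Q)}{64}\ln\frac n{DQ},\qquad D=2048(2+\delta)(m+1)^5 .
\]
If $n\ge3D$, choose $Q=(n/D)^{m/(m+1)}$. By \eqref{eq:psi} and the inequality $\ln(n/D)\ge\ln n/\ln(3D)$,
\[
\Reg_n\ge\frac{\Psi_m(n)\ln n}{192\,(m+1)D\ln(3D)}\ge c\,m^{-7}\Psi_m(n)\ln n .
\]
If $2\le n<3D$, then $\Psi_m(n)\ln n\le3D\ln(3D)$. In that case it suffices to take $x[1]=x[2]=1$, for which the second term of \eqref{eq:identity} is $1/(1+\delta)$.

\subsection{Univariate and Multivariate Polynomial Prediction}\label{sec:poly}
Let $A$ be arbitrary, and let $\vu_t=\vf(x[t-1],\dots,x[t-r])$ consist of distinct nonconstant monomials, including $x[t-1]$ and $x^2[t-1]$. Put $U=\max_{[-A,A]^r}\|\vf\|$. Since $h_t\le U^2/\delta$, \eqref{eq:identity} gives $\Reg_n\le U^2A^2n/\delta$. We show that this order is attained. As in the examples of \cite{Vovk}, small regressors are followed by a much larger one; here the sequence must produce them itself. The positive constants $c_i$ below depend only on $\vf$, $A$ and $\delta$.

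Let $n$ be large, $N=\lfloor n/(r+2)\rfloor-1$ and $\epsilon=A/\sqrt N$. Repeat $N$ times the block consisting of $r$ zeros, then $\epsilon$, then $A$. The predictor
\[
\frac{\lambda A}{\epsilon(A-\epsilon)}\,x[t-1]\,(A-x[t-1])
\]
outputs $\lambda A$ after each $\epsilon$ and $0$ otherwise. Its penalized loss is at most
\[
NA^2(1-\lambda)^2+A^2+4\delta\lambda^2(1+A^{-2})N .
\]
For a small fixed $\lambda>0$ and all large $N$, this is at most $NA^2(1-\lambda/2)^2$.

All $N$ outcomes equal to $A$ have the same regressor $\vf(\epsilon,0,\dots,0)$, whose norm is at most $U/\sqrt N$. The RLS weight $\vw$ at the end of the blocks minimizes the penalized loss, so it must predict at least $\lambda A/2$ from this regressor. Hence $\|\vw\|\ge c_1\sqrt n$. Since the monomials are linearly independent, there is a string of $r$ samples in $[-A,A]$ whose regressor $\vu$ satisfies $|\vw^T\vu|\ge c_2\sqrt n$.

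Continue the sequence with this string and then with zeros. Let $|e_\tau|$ be the largest error in the first $r+1$ of these steps. The update $\vw_t-\vw_{t-1}=R_t^{-1}\vu_te_t$ has norm at most $U|e_t|/\delta$. The last of the $r+1$ steps has regressor $\vu$ and outcome $0$, so
\[
c_2\sqrt n\le|\vw^T\vu|\le(1+rU^2/\delta)\,|e_\tau| .
\]
Moreover, the minimal penalized loss $\sum_{s\le t}x[s]^2-\vw_t^TR_t\vw_t$ is nonnegative. For large $n$ this gives
\[
(|e_\tau|-A)^2\le(\vw_{\tau-1}^T\vu_\tau)^2\le h_\tau\,\vw_{\tau-1}^TR_{\tau-1}\vw_{\tau-1}\le h_\tau nA^2 .
\]
Thus $h_\tau\ge c_3$, and the single term $\tau$ of \eqref{eq:identity} is at least $c_4n$. We conclude that $\Reg_n=\Theta(n)$.

\section{Upper Bounds}\label{sec:upper}
Linear prediction avoids the behavior just described because its Gram matrix is nearly Toeplitz. Replace all samples after time $t$ by zeros, and let $T_t=\delta I+\sum_{s\le t+p}\vy_s\vy_s^T$ for this truncated sequence. Then $T_t$ is Toeplitz, $T_t\succeq\delta I$, and its diagonal entries are at most $\delta+t$. The terms $s=t,\dots,t+p$ each have norm at most $p+1$, so
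\begin{equation}\label{eq:complete}
S_{t-1}\preceq S_t\preceq\bar T_t\preceq S_{t-1}+(p+1)^2I .
\end{equation}

\medskip
{\bf Theorem 2: }{\em For all $m,k\ge1$, with $B=\binom{m+k-2}{k-1}$,
\[
\Reg_n\le B^2\,\frac{4^m-1}{3}\,\ln n+O(1),
\]
where the last term depends only on $m$, $k$ and $\delta$.}
\medskip

This proves the upper bound in \eqref{eq:lag} and the first upper bound in \eqref{eq:main}. No excitation assumption is needed, because a sequence with a large residual $E_t$ necessarily excites every direction of the regressor space.

{\em Proof of Theorem 2: }
Let $T$ be a positive definite Toeplitz matrix of size $p+1$, and let $q$ consist of the first $k$ terms of the power series of $1/a_{m-1}$. The zeros of $a_{m-1}$ lie outside the unit disk, so this series is dominated coefficientwise by $(1-\zeta)^{-(m-1)}$. Hence $\|q\|_1\le B$.

The product $qa_{m-1}=1+O(\zeta^k)$ has degree at most $p$, so it is an admissible error filter for $\bar T$. It is a combination of shifts of $a_{m-1}$, each of $T$-norm $\sqrt{\sigma_{m-1}}$. The triangle inequality gives $E(\bar T)\le B^2\sigma_{m-1}$. We apply \eqref{eq:chol} to the lower right $m\times m$ block of $T$ and use $\sigma_j\ge\sigma_{m-1}$ for $j<m$. For all $\vz\in[-1,1]^{m+1}$, this yields
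\begin{equation}\label{eq:Eh}
E(\bar T)\,h(\bar T,\vz)\le B^2\sum_{j=0}^{m-1}\|a_j\|_1^2\le C_0,\qquad C_0=B^2\,\frac{4^m-1}3 .
\end{equation}

Take $T=T_t$, and let $R$ be its lower right $m\times m$ block. The cube contains the unit ball and $E(\bar T_t)\ge E_t$, so $R\succeq(E_t/C_0)I$. By \eqref{eq:complete}, $R_{t-1}\succeq(1-C_1/E_t)R$, where $C_1=(p+1)^2C_0$. Therefore
\[
h_t\le\frac{C_0}{E_t-C_1}\quad\text{whenever }E_t>C_1,
\]
and $h_t\le m/\delta$ always. Thus $h_t\le\varphi(E_t)$ for the nonincreasing function $\varphi(s)=\min\{m/\delta,\,C_0/(s-C_1)_+\}$. By \eqref{eq:identity},
\[
\rho_n\le\int_\delta^{\delta+n}\varphi(s)\,ds\le C_0\ln n+O(1).
\]
\hfill$\square$

\subsection{Linear Prediction of Growing Order}
We prove the upper bound in \eqref{eq:finite} by improving the estimate $\|a_j\|_1\le2^j$ in \eqref{eq:Eh}. The constraint $T_t\succeq\delta I$ plays the role of the Steklov condition for orthogonal polynomials, and our first step is the classical estimate under that condition \cite[Lemma~0.1]{ADT}.

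Let $k=1$, $t\le n$, $j<m$ and $Q=m(1+n/\delta)$. For $T=T_t$,
\[
\|a_j\|_1^2\le m\|\va_j\|^2\le m\sigma_j/\delta\le Q\prod_{i\le j}(1-\kappa_i^2).
\]
Put $\kappa=\frac1m\sum_{i\le j}|\kappa_i|$. We combine this estimate with \eqref{eq:values}, and apply Jensen's inequality to the concave functions $\ln(1+s)$ and $\ln(1-s^2)$. This gives
\[
\|a_j\|_1^2\le\min\big\{(1+\kappa)^{2m},\ Q(1-\kappa^2)^m\big\}\le\Psi_m(Q).
\]
The last step holds because the first expression increases with $\kappa$, the second decreases, and both equal $\Psi_m(Q)$ when $(1+\kappa)/(1-\kappa)=Q^{1/m}$.

By \eqref{eq:complete}, $T_t\preceq(1+(m+1)^2/\delta)S_{t-1}$. Hence \eqref{eq:Eh} gives $h_tE_t\le(1+(m+1)^2/\delta)\,m\Psi_m(Q)$. Since $\sum_t(E_t-E_{t-1})/E_t\le\ln(1+n/\delta)$, we conclude from \eqref{eq:identity} and \eqref{eq:psi} that
\[
\Reg_n\le m^2\Big(1+\frac1\delta\Big)\Big(1+\frac{(m+1)^2}\delta\Big)\Psi_m(n)\ln\Big(1+\frac n\delta\Big).
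\]
This completes the proof of \eqref{eq:finite}.

\section{The Sharp Constant}\label{sec:sharp}
The sequences of Theorem~1 keep the weights nearly constant. A general sequence could instead move the weights and exploit different directions at different times. We show that this does not improve the leading constant.

\medskip
{\bf Theorem 3: }{\em For $k=1$ and all $m\ge1$ and $\delta>0$,
\[
\limsup_{n\to\infty}\frac{\Reg_n}{\ln n}\le\Big(\frac4{27}+\frac{27}{m+1}\Big)4^m .
\]}

Let $\vc_\pm=[1,\pm1,\dots,(\pm1)^m]^T$ be the constant and alternating vectors. The proof shows that, in the metric of $E(S)S^{-1}$, every bounded data vector lies within $O(2^m/\sqrt m)$ of a multiple of one of them. We can therefore charge almost all of the regret to one scalar potential, which changes by about $\ln n$ in total, whereas the usual log-determinant potential can change by about $m\ln n$.

{\em Proof of Theorem 3: }
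Put $\Lambda=4^m/(m+1)$. For a positive definite $S$, define
\[
P=E(S)S^{-1},\qquad H(S,\vz)=\frac{e^2\cdot Eh}{e^2+Eh},
\]
where $e$, $E$ and $h$ are evaluated at $(S,\vz)$, and $H(S,\bm0)=0$. By \eqref{eq:block},
\begin{equation}\label{eq:H}
\|\vz\|_P^2=e^2+Eh,\qquad e^2h=H\|\vz\|_P^2/E,\qquad H\le e^2 .
\end{equation}
As a function of the two variables $e^2$ and $Eh$, the quantity $H$ is nondecreasing and $1$-Lipschitz in each. In the first two steps, $S=T$ is Toeplitz and $\vz\in[-1,1]^{m+1}$.

{\em Step 1: the constant $4/27$.}
For $\lambda_1,\dots,\lambda_m\in(-1,1)$ and $\pi_j=\prod_{i\le j}(1+\lambda_i)$, we claim that
\begin{equation}\label{eq:scalar}
\Sigma_m:=\sum_{j=0}^m\pi_j^2\prod_{j<i\le m}(1-\lambda_i^2)\le2^m\pi_m .
\end{equation}
Indeed, $\Sigma_0=1$, and by induction
\[
\Sigma_m=(1-\lambda_m^2)\Sigma_{m-1}+\pi_m^2\le\pi_m\big((1-\lambda_m)2^{m-1}+(1+\lambda_m)\pi_{m-1}\big)\le2^m\pi_m .
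\]
Take $\lambda_i=|\kappa_i|$. By \eqref{eq:chol} and \eqref{eq:values}, $e^2\le\pi_m^2$ and $Eh\le\Sigma_m-\pi_m^2\le2^m\pi_m-\pi_m^2$. Since $s^2(1-s)\le4/27$ on $[0,1]$,
\begin{equation}\label{eq:step1}
\|\vz\|_P^2\le4^m,\qquad H(T,\vz)\le\pi_m^2\big(1-2^{-m}\pi_m\big)\le\frac4{27}\,4^m .
\end{equation}

{\em Step 2: one direction suffices.}
We show that there are a labeling $\{\vc,\vc'\}=\{\vc_+,\vc_-\}$ and a number $\xi\in[-1,1]$ such that
\begin{equation}\label{eq:step2}
\|\vz-\xi\vc\|_P^2+\|\vc'\|_P^2\le27\Lambda .
\end{equation}
Taking $\lambda_i=(\pm1)^i\kappa_i$ in \eqref{eq:scalar} gives $\|\vc_\pm\|_P^2\le2^ma_m(\pm1)$. By \eqref{eq:values},
\[
a_m(1)a_m(-1)=\prod_{i\text{ odd}}(1-\kappa_i^2)\prod_{i\text{ even}}(1+\kappa_i)^2\le2^m .
\]
Thus one of the two vectors, which we call $\vc'$, satisfies $\|\vc'\|_P^2\le2^{3m/2}\le\frac32\Lambda$.

Let $\beta_\pm(\zeta)=(1\pm\zeta)/2$. Let $\xi_\pm\in[-1,1]$ be the inner product of $\vz$ with the coefficient vector of $\beta_\pm^m$, and put $\vr=\vz-\xi_+\vc_+-\xi_-\vc_-$. For every polynomial $\phi$ of degree at most $m$, the number $\bm\phi^T\vr$ is the inner product of $\vz$ with
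\[
\Pi\phi=\phi-\phi(1)\beta_+^m-\phi(-1)\beta_-^m .
\]
Since $\sigma_m\le\sigma_j$, \eqref{eq:chol} gives $\|\vr\|_P^2\le\sum_{j=0}^m\|\Pi b_j\|_1^2$.

We use the observation of Fam and Meditch \cite{FM} that $2^{-j}a_j$ is a convex combination of the polynomials $\beta_+^i\beta_-^{j-i}$, $0\le i\le j$. To verify it, write $a_j$ as a product of $j$ factors $1-\alpha\zeta$ with $|\alpha|<1$. A real factor is a convex combination of $1+\zeta$ and $1-\zeta$. A conjugate pair has product
\[
\tfrac14|1-\alpha|^2(1+\zeta)^2+\tfrac12(1-|\alpha|^2)(1-\zeta^2)+\tfrac14|1+\alpha|^2(1-\zeta)^2,
\]
which is again a convex combination. Multiplying out proves the observation.

Next, unimodality of the binomial coefficients and the standard central binomial estimate give
\begin{equation}\label{eq:binom}
\|\beta_\pm^l\beta_\mp\|_1=2^{-l}\binom l{\lfloor l/2\rfloor}\le\frac1{\sqrt{l+1}} .
\end{equation}
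Let $d=m-j$ and $\phi=\zeta^d\beta_+^i\beta_-^{j-i}$. Using that $\|\cdot\|_1$ is submultiplicative and $\|\beta_\pm\|_1=1$, we check that $\|\Pi\phi\|_1\le(d+2)/\sqrt{j+1}$.
\begin{itemize}
\item If $0<i<j$, then $\Pi\phi=\phi$. By \eqref{eq:binom} with $l=\max\{i,j-i\}$, its norm is at most $\sqrt{2/(j+1)}$.
\item If $i=j\ge1$, then $\Pi\phi=\beta_+^j(\zeta^d-\beta_+^d)=-\beta_+^j\beta_-\sum_{l=0}^{d-1}\zeta^l\beta_+^{d-1-l}$, whose norm is at most $d/\sqrt{j+1}$. The case $i=0<j$ follows by replacing $\zeta$ with $-\zeta$.
\item If $j=0$, then $\|\Pi\phi\|_1\le3\le d+2$.
\end{itemize}
By convexity, $\|\Pi b_j\|_1\le2^j(d+2)/\sqrt{j+1}$. Since $(j+1)(d+1)\ge m+1$,
\[
\|\vr\|_P^2\le\Lambda\sum_{d\ge0}4^{-d}(d+1)(d+2)^2=\frac{128}9\Lambda .
\]
Let $\xi$ be the coefficient $\xi_\pm$ belonging to $\vc$. Then
\[
\|\vz-\xi\vc\|_P\le\|\vr\|_P+\|\vc'\|_P\le\big(\sqrt{128/9}+\sqrt{3/2}\big)\sqrt\Lambda<5\sqrt\Lambda,
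\]
which proves \eqref{eq:step2}.

{\em Step 3: passing to the actual Gram matrix.}
Let $S=S_{t-1}$, $T=T_t$ and $E=E_{t-1}\le E(T)$. The first bound in \eqref{eq:step1} gives $T\succeq4^{-m}E\,I$. Put $\eta=2(m+1)^24^m/E$. When $\eta\le1$, \eqref{eq:complete} implies
\[
(1+\eta)^{-1}T\preceq(1-\eta/2)T\preceq S\preceq T .
\]
Replacing $T$ by $S$ therefore multiplies the quadratic form $P$ and the quantity $Eh$ by at most $1+\eta$. By \eqref{eq:pert}, it changes $e$ by at most $\eta2^m$. Also $g_t\le(1+\eta)4^m/E$.

Fix $\epsilon>0$. These estimates, \eqref{eq:step1} and \eqref{eq:step2} show that there is a threshold $E^*$, depending only on $m$ and $\epsilon$, with the following property. Whenever $E_{t-1}\ge E^*$, we have, for $P=ES^{-1}$ and suitable $\vc$, $\vc'$ and $\xi\in[-1,1]$,
\begin{equation}\label{eq:actual}
g_t\le\epsilon,\qquad H(S,\vz_t)\le(1+\epsilon)\frac4{27}4^m,\qquad
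\|\vz_t-\xi\vc\|_P^2+\|\vc'\|_P^2\le27(1+\epsilon)\Lambda .
\end{equation}

{\em Step 4: summation.}
Define the nonincreasing potential
\[
V_t=\vc_+^TS_t^{-1}\vc_++\vc_-^TS_t^{-1}\vc_- .
\]
The Sherman--Morrison formula and the relation $E_t/E_{t-1}=(1+g_t)/(1+h_t)$ give
\begin{equation}\label{eq:increments}
\frac{\sum_\pm(\vc_\pm^TS^{-1}\vz_t)^2}{V_{t-1}}=(1+g_t)\Big(1-\frac{V_t}{V_{t-1}}\Big),\qquad
\frac{e_t^2}{E}=(1+g_t)\Big(1-\frac{E_{t-1}}{E_t}\Big).
\end{equation}
Suppose that $E_{t-1}\ge E^*$. Apply $y^2/s\ge2\xi y-\xi^2s$ with $y=\vc^TP\vz_t$ and $s=\|\vc\|_P^2+\|\vc'\|_P^2=EV_{t-1}$. By \eqref{eq:actual},
\[
\frac{E\,(\vc^TS^{-1}\vz_t)^2}{V_{t-1}}\ge\|\vz_t\|_P^2-\|\vz_t-\xi\vc\|_P^2-\xi^2\|\vc'\|_P^2\ge\|\vz_t\|_P^2-27(1+\epsilon)\Lambda .
\]
We combine this with \eqref{eq:H}, and then use \eqref{eq:actual}, \eqref{eq:increments} and $1-s\le\ln(1/s)$:
\begin{align*}
e_t^2h_t&\le H(S,\vz_t)\,\frac{(\vc^TS^{-1}\vz_t)^2}{V_{t-1}}+27(1+\epsilon)\Lambda\,\frac{e_t^2}E\\
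&\le(1+\epsilon)^2\Big(\frac4{27}4^m\ln\frac{V_{t-1}}{V_t}+27\Lambda\ln\frac{E_t}{E_{t-1}}\Big).
\end{align*}
Both logarithms are nonnegative at all times and telescope, with $V_0/V_n\le1+(m+1)n/\delta$ and $E_n/E_0\le1+n/\delta$.

The remaining times, those with $E_{t-1}<E^*$, form an initial segment. On this segment $h_t\le m/\delta$ and $E_t\le(1+g_t)E_{t-1}\le(1+(m+1)/\delta)E^*$. By the second form of \eqref{eq:identity}, they contribute at most a constant that depends on neither $n$ nor the sequence. Hence
\[
\Reg_n\le(1+\epsilon)^2\Big(\frac4{27}4^m+27\Lambda\Big)\ln n+O(1).
\]
Since $\epsilon>0$ is arbitrary, this proves the theorem and completes the proof of \eqref{eq:main}. \hfill$\square$

\section{Concluding Remarks}\label{sec:conclusion}
We have shown that the worst-case regret of the $m$th-order RLS linear predictor grows logarithmically in $n$, with coefficient $(4/27+O(1/m))4^mA^2$. The bound of \cite[Th.~2]{VK} therefore cannot be recovered for the predictor defined there, even up to a factor polynomial in $m$. The algorithm itself must be changed, for instance to the forward predictor. The difference becomes a power of $n$ when the order is proportional to $\ln n$, and it is linear in $n$ for polynomial regressors.

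We have not determined the exact coefficient for any fixed $m\ge2$, nor the correct power of $m$ in \eqref{eq:finite}. In particular, we do not know whether the lower bound $4^{m+1}/27$ is exact for all large $m$.

\end{document}
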